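\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof For Newton-Type Matrix Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khouja, Mourrain and Yakoubsohn refine an approximate solution of $FE=I_n$, $FME=\Sigma$ by an iteration that inverts no matrix. Their main theorem gives quadratic convergence when the initial diagonal matrix has distinct diagonal entries and the initial residuals pass an explicit test. We give a short proof of it, under a weaker test. After a change of residual, the error obeys two identities in which $\Sigma$ does not occur, and convergence follows from one scalar inequality. We recover all the stated error bounds except the eigenvalue bound at the initial point, which is false as printed and which we replace by the optimal one. We also give a brief proof of their theorem for two matrices, under its original test.
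\end{abstract}

\section{Introduction}

\subsection{Our study}

Let $M\in\CC^{n\times n}$. Diagonalizing $M$ amounts to finding matrices $E$, $F$ and a diagonal matrix $\Sigma$ with
\begin{equation}\label{system}
FE=I_n,\qquad FME=\Sigma .
\end{equation}
Khouja, Mourrain and Yakoubsohn \cite{KMY} improve an approximate solution as follows. Suppose that $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ has distinct diagonal entries. With $Z=FE-I_n=(z_{jk})$ and $\Delta=FME-\Sigma=(\delta_{jk})$, define $S$, $X=(x_{jk})$ and $Y$ by
\begin{equation}\label{SXY}
S=\diag(\Delta-Z\Sigma),\qquad x_{jj}=0,\qquad
x_{jk}=\frac{z_{jk}\sigma_k-\delta_{jk}}{\sigma_j-\sigma_k}\ \ (j\ne k),\qquad Y=-Z-X .
\end{equation}
The next approximation is
\begin{equation}\label{step}
E'=E(I_n+X),\qquad F'=(I_n+Y)F,\qquad \Sigma'=\Sigma+S .
\end{equation}
Let $(E_i,F_i,\Sigma_i)_{i\ge0}$ be the iterates. In the infinity norm, put
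\begin{equation}\label{eps}
\begin{gathered}
\kappa=\max\Bigl(1,\max_{j\ne k}|\sigma_{0,j}-\sigma_{0,k}|^{-1}\Bigr),\qquad K=\max(1,\|\Sigma_0\|),\\
\varepsilon_0=\max\bigl(\kappa^2K^2\|Z_0\|,\ \kappa^2K\|\Delta_0\|\bigr).
\end{gathered}
\end{equation}
The main theorem of that paper \cite[Theorem 3]{KMY} states that, if $\varepsilon_0\le0.033$, the iterates converge quadratically to a solution of \eqref{system}, with
\begin{align}
\frac{\|E_i-E_\infty\|}{\|E_0\|},\ \frac{\|F_i-F_\infty\|}{\|F_0\|}&\le 8.1\times2^{1-2^{i+1}}\frac{\varepsilon_0}{\kappa K},\label{oldE}\\
\|\Sigma_i-\Sigma_\infty\|&\le 1.85\times2^{1-2^{i}}\frac{\varepsilon_0}{\kappa^2K}.\label{oldS}
\end{align}

Our purpose is to prove this theorem in a simpler way. We measure the error by $Z$ and
\[
R=F(ME-E\Sigma)=\Delta-Z\Sigma
\]
rather than by $Z$ and $\Delta$. The new value of $\Delta$ contains a term $Y\Sigma X$, which is what brings $K$ and the square of $\kappa$ into \eqref{eps}. The new value of $R$ contains no such term. As a result, it is enough to follow a single number $\tau$, which satisfies $\tau'\le\frac{15}{2}\tau^2$ as soon as $\tau\le\frac1{30}$. This test is weaker than the original one, since $\tau_0\le\varepsilon_0/(\kappa K)$.

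When $\varepsilon_0\le0.033$, we obtain \eqref{oldE} for all $i\ge0$ and \eqref{oldS} for all $i\ge1$, with smaller constants. For $i=0$ the estimate \eqref{oldS} is false. We give a $2\times2$ counterexample, and prove that the best constant at this index is $2/(1-\varepsilon_0)$.

\subsection{Related works}

The only earlier proof of the theorem that we know is the one in \cite{KMY}. It is a joint induction on the weighted residual and on $\|\Sigma_i-\Sigma_0\|$. Along the way it bounds the current values of $\kappa$ and $K$ from above and from below, relative to both the initial and the previous step, and it ends with estimates of infinite products. These last estimates concern $E_0(I_n+X_0)\cdots(I_n+X_i)$, which is $E_{i+1}$. So, as written, they give the right-hand side of \eqref{oldE} one iteration late. We prove \eqref{oldE} with the printed index.

The closest other work is by Terao \cite{Terao}, who studies a variant of \eqref{SXY} with the updated eigenvalues in the denominators. He takes $R$ as the matrix that drives the correction, derives exact residual identities for his variant, and obtains a second-order estimate for one step. He leaves the region of convergence unanalyzed. Our identity \eqref{Znew} is his Proposition 3 in factored form, and \eqref{Rnew} is an analogue of the identities in his Proposition 1 and in the proof of his Theorem 4. What we add is a recursion that closes on $(Z,R)$ for the iteration \eqref{step}, and the convergence proof that results from it.

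Quadratically convergent refinement of a full eigendecomposition is older than both papers. See Ghosh, Hager and Sarmah \cite{GHS} for block diagonalization, van der Hoeven and Mourrain \cite{HM} for a certified iteration that uses matrix inversion, and Ogita and Aishima \cite{OA} for real symmetric matrices. No result of the works cited in this subsection is assumed below.

\subsection{Outline}

The proof of the main theorem consists of Lemma~\ref{lem-sum} below and of Lemma~\ref{lem-step}, Theorem~\ref{main} and Corollary~\ref{cor} in Section~\ref{sec-one}. Proposition~\ref{zero}, in the same section, corrects \eqref{oldS} at $i=0$. Section~\ref{sec-two} is a complement, in which Lemma~\ref{lem-sum} is used again to prove the two-matrix theorem \cite[Theorem 5]{KMY}.

\subsection{Notation and preliminaries}

All computations are in exact arithmetic. The norm is $\|A\|=\max_j\sum_k|a_{jk}|$. It is submultiplicative, and it is monotone in the moduli of the entries. We write $\diag(A)$ for the diagonal part of $A$, and $\cD_n'$ for the set of diagonal matrices with distinct diagonal entries. A prime marks the value of a quantity after one step, and an index $i$ marks its value after $i$ steps.

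\begin{lemma}\label{lem-sum}
Let $c>0$, and let $t_i\ge0$ satisfy $t_{i+1}\le ct_i^2$, $ct_0\le\frac14$ and $t_0\le\frac1{10}$. Then $t_i\le4^{1-2^i}t_0$. Moreover, any sequence of matrices with $\|A_{i+1}-A_i\|\le t_i\|A_i\|$ has a limit $A_\infty$, and
\[
\|A_i-A_\infty\|\le\tfrac43\,t_i\|A_0\|\qquad(i\ge0).
\]
\end{lemma}

\begin{proof}
From $ct_{i+1}\le(ct_i)^2$ we get $ct_i\le4^{-2^i}$. Hence $t_{i+1}\le4^{-2^i}t_i$, which gives the first claim. It also gives $\sum_kt_k\le\frac43t_0\le\frac2{15}$, so that $\|A_k\|\le e^{2/15}\|A_0\|\le\frac54\|A_0\|$ for all $k$. Since $t_{k+1}\le t_k/16$ for $k\ge1$, we have for $i\ge1$
\[
\sum_{k\ge i}\|A_{k+1}-A_k\|\le\tfrac54\cdot\tfrac{16}{15}\,t_i\|A_0\|=\tfrac43\,t_i\|A_0\|.
\]
For $i=0$ the sum is therefore at most $(t_0+\frac43t_1)\|A_0\|\le\frac43t_0\|A_0\|$.
\end{proof}

\section{Convergence for one matrix}\label{sec-one}

To a triple $(E,F,\Sigma)$ with $\Sigma\in\cD_n'$ we attach the numbers
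\[
\mu=\max_{j\ne k}|\sigma_j-\sigma_k|^{-1},\qquad \tau=\max\bigl(\|Z\|,\ \tfrac12\mu\|R\|\bigr),
\]
with $\mu=0$ if $n=1$. In terms of $R=(r_{jk})$, the formulas \eqref{SXY} read $S=\diag(R)$ and $x_{jk}=-r_{jk}/(\sigma_j-\sigma_k)$ for $j\neq k$. Therefore
\begin{gather}
\Sigma X-X\Sigma-S=-R,\label{lin}\\
\|S\|\le\|R\|,\qquad \|X\|\le\mu\|R\|\le2\tau,\qquad \|Y\|\le\|Z\|+\|X\|\le3\tau.\label{size}
\end{gather}
The following lemma describes one step.

\begin{lemma}\label{lem-step}
For $\Sigma\in\cD_n'$, the residuals after the step \eqref{step} are
\begin{align}
Z'&=YZ(I_n+X)-X^2,\label{Znew}\\
R'&=(I_n+Y)\bigl(RX-ZR-(I_n+Z)XS\bigr).\label{Rnew}
\end{align}
If $\tau\le\frac1{30}$, then $\Sigma'\in\cD_n'$, $\|R'\|\le6\tau\|R\|$ and $\tau'\le\frac{15}2\tau^2$.
\end{lemma}

\begin{proof}
Since $Y+Z=-X$, we have $F'E'=(I_n+Y)(I_n+Z)(I_n+X)=(I_n-X+YZ)(I_n+X)$, which is \eqref{Znew}. Next, $FME=R+(I_n+Z)\Sigma$ and \eqref{lin} give
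\begin{align*}
F(ME'-E'\Sigma')&=R(I_n+X)+(I_n+Z)\bigl(\Sigma(I_n+X)-(I_n+X)(\Sigma+S)\bigr)\\
&=R(I_n+X)-(I_n+Z)(R+XS).
\end{align*}
Multiplying on the left by $I_n+Y$ yields \eqref{Rnew}.

Let $\tau\le\frac1{30}$. Taking norms in the two identities and using \eqref{size}, we find
\[
\|Z'\|\le(7+6\tau)\tau^2\le\tfrac{15}2\tau^2,\qquad
\|R'\|\le(1+3\tau)(5+2\tau)\,\tau\|R\|\le6\tau\|R\|.
\]
Each difference $\sigma_j-\sigma_k$ with $j\ne k$ moves by at most $2\|R\|\le4\tau|\sigma_j-\sigma_k|\le\frac15|\sigma_j-\sigma_k|$. Hence $\Sigma'\in\cD_n'$ and $\mu'\le\frac54\mu$, so $\frac12\mu'\|R'\|\le\frac54\cdot6\tau\cdot\frac12\mu\|R\|\le\frac{15}2\tau^2$.
\end{proof}

\begin{theorem}\label{main}
Let $M,E_0,F_0\in\CC^{n\times n}$ and $\Sigma_0\in\cD_n'$ satisfy $\tau_0\le\frac1{30}$. Then the iterates are well defined, all $E_i$ and $F_i$ are invertible, and $(E_i,F_i,\Sigma_i)$ converges quadratically to a solution $(E_\infty,F_\infty,\Sigma_\infty)$ of \eqref{system} with $\Sigma_\infty\in\cD_n'$. More precisely, for all $i\ge0$,
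\begin{gather*}
\tau_i\le4^{1-2^i}\tau_0,\qquad \|R_i\|\le4^{1-2^i}\|R_0\|,\\
\|E_i-E_\infty\|\le4\tau_i\|E_0\|,\qquad \|F_i-F_\infty\|\le4\tau_i\|F_0\|,\qquad \|\Sigma_i-\Sigma_\infty\|\le\tfrac43\|R_i\|.
\end{gather*}
\end{theorem}

\begin{proof}
As $\tau\le\frac1{30}$ implies $\tau'\le\tau$, Lemma~\ref{lem-step} applies at every step. By \eqref{size}, both $(E_i)$ and $(F_i)$ satisfy the hypotheses of Lemma~\ref{lem-sum} with $t_i=3\tau_i$ and $c=\frac52$. This gives their convergence and the bounds on $\tau_i$, $E_i$ and $F_i$.

Now $6\tau_i\le4^{-2^i}$, so $\|R_{i+1}\|\le4^{-2^i}\|R_i\|$. The bound on $R_i$ follows, and so does the bound on $\Sigma_i$, because $\sum_{k\ge i}\|S_k\|\le\sum_{k\ge i}\|R_k\|\le\frac43\|R_i\|$.

Since $Z_i\to0$ and $R_i\to0$, the limit solves \eqref{system}. The diagonal entries of $\Sigma_\infty$ are distinct because $2\mu_0\|\Sigma_0-\Sigma_\infty\|\le\frac{16}3\tau_0<1$. Finally, $\|F_iE_i-I_n\|<1$ shows that $E_i$ and $F_i$ are invertible.
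\end{proof}

The theorem of Khouja, Mourrain and Yakoubsohn is a special case.

\begin{corollary}\label{cor}
Let $\Sigma_0\in\cD_n'$ and $\varepsilon_0\le0.033$, in the notation \eqref{eps}. Then Theorem~\ref{main} applies, and for all $i\ge0$
\[
\frac{\|E_i-E_\infty\|}{\|E_0\|},\ \frac{\|F_i-F_\infty\|}{\|F_0\|}\le8\times2^{1-2^{i+1}}\frac{\varepsilon_0}{\kappa K},\qquad
\|\Sigma_i-\Sigma_\infty\|\le\frac83\times4^{1-2^i}\frac{\varepsilon_0}{\kappa^2K}.
\]
In particular, \eqref{oldE} holds for $i\ge0$ and \eqref{oldS} holds for $i\ge1$.
\end{corollary}

\begin{proof}
We have $\|R_0\|\le\|\Delta_0\|+K\|Z_0\|\le2\varepsilon_0/(\kappa^2K)$ and $\mu_0\le\kappa$. Hence $\tau_0\le\varepsilon_0/(\kappa K)<\frac1{30}$, and we substitute these bounds in Theorem~\ref{main}. For $i\ge1$, note that $\frac83\times4^{1-2^i}\le\frac43\times2^{1-2^i}$.
\end{proof}

It remains to examine \eqref{oldS} at $i=0$.

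\begin{proposition}\label{zero}
Under the hypotheses of Corollary~\ref{cor},
\[
\|\Sigma_0-\Sigma_\infty\|\le\frac{2}{1-\varepsilon_0}\,\frac{\varepsilon_0}{\kappa^2K}.
\]
For each value of $\varepsilon_0$ in $(0,0.033]$, equality holds in an example with $n=2$. Thus \eqref{oldS} fails at $i=0$.
\end{proposition}

\begin{proof}
The matrix $N=E_0^{-1}ME_0-\Sigma_0$ satisfies $(I_n+Z_0)N=R_0$, so $\|N\|\le\|R_0\|/(1-\varepsilon_0)$. By Gershgorin's theorem \cite[Theorem 6.1.1]{HJ}, every eigenvalue of $\Sigma_0+N$ lies within $\|N\|$ of a diagonal entry of $\Sigma_0$. So each $\sigma_{\infty,j}$ lies within $\|N\|\le\frac43\|R_0\|$ of some $\sigma_{0,k}$. By Theorem~\ref{main} it also lies within $\frac43\|R_0\|$ of $\sigma_{0,j}$, and $\frac83\mu_0\|R_0\|<1$ forces $k=j$. Hence $\|\Sigma_0-\Sigma_\infty\|\le\|N\|$, and we conclude with $\|R_0\|\le2\varepsilon_0/(\kappa^2K)$.

For the example, let $0<\varepsilon\le0.033$ and take
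\[
M=\diag\Bigl(\frac{1+\varepsilon}{1-\varepsilon},\,0\Bigr),\qquad E_0=I_2,\qquad F_0=\diag(1-\varepsilon,1),\qquad\Sigma_0=\diag(1,0).
\]
Then $\kappa=K=1$ and $\Delta_0=-Z_0=\diag(\varepsilon,0)$, so $\varepsilon_0=\varepsilon$. Both eigenvalues of $M$ are at distance at least $2\varepsilon/(1-\varepsilon)$ from $\sigma_{0,1}=1$.
\end{proof}

\begin{remark}
For $\Sigma_0=\diag(0,g)$ with $0<g\le1$ and $Z_0=0$, the original test asks for $\|\Delta_0\|\le0.033\,g^2$, while Theorem~\ref{main} asks for $\|\Delta_0\|\le g/15$. The threshold $\frac1{30}$ cannot be raised to $\frac14$: the nonzero nilpotent matrix $M=\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$, with $E_0=F_0=I_2$ and $\Sigma_0=\diag(1,-1)$, has $\tau_0=\frac14$.
\end{remark}

\begin{remark}
In Theorem~\ref{main}, if $M_1,\dots,M_p$ commute with $M$, then each $F_\infty M_kE_\infty$ commutes with $\Sigma_\infty\in\cD_n'$ and is therefore diagonal. So the limit diagonalizes the whole family.
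\end{remark}

\section{Convergence for two matrices}\label{sec-two}

We turn to the system $FM_kE=\Sigma_k$, $k=1,2$, where $\Sigma_k=\diag(\sigma_1^k,\dots,\sigma_n^k)$. Put $Z_k=FM_kE-\Sigma_k=(z_{jl}^k)$, and suppose that $d_{jl}=\sigma_j^1\sigma_l^2-\sigma_l^1\sigma_j^2\ne0$ for $j\ne l$. The step of \cite{KMY} is
\[
E'=E(I_n+X),\qquad F'=(I_n+Y)F,\qquad\Sigma_k'=\Sigma_k+\diag(Z_k),
\]
where $X$ and $Y$ have zero diagonal and
\begin{equation}\label{cramer}
\sigma_j^kx_{jl}+\sigma_l^ky_{jl}=-z_{jl}^k\qquad(j\ne l,\ k=1,2).
\end{equation}
In this section we write
\[
\varepsilon=\max_k\|Z_k\|,\quad \kappa=\max\bigl(1,\max_{j\ne l}|d_{jl}|^{-1}\bigr),\quad K=\max(1,\|\Sigma_1\|,\|\Sigma_2\|),\quad u=4\varepsilon\kappa^2K^3 .
\]
The next statement contains \cite[Theorem 5]{KMY}, where the constant is $1.46$ in place of $\frac43$. The one-step estimates follow that paper. The proof is shorter because the induction bears on $u$ alone.

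\begin{theorem}\label{two}
Let $M_1,M_2\in\CC^{n\times n}$, and let $E_0,F_0$ be invertible. Suppose that the initial $d_{jl}$, $j\ne l$, are nonzero and that $u_0\le0.094$. Then the iterates are well defined and converge quadratically to a solution of $FM_kE=\Sigma_k$, $k=1,2$, with $E_\infty$ and $F_\infty$ invertible. For all $i\ge0$,
\[
\frac{\|E_i-E_\infty\|}{\|E_0\|},\ \frac{\|F_i-F_\infty\|}{\|F_0\|}\le\frac43\times2^{1-2^{i+1}}u_0 .
\]
\end{theorem}

\begin{proof}
Consider one step with $u\le0.094$. Cramer's rule in \eqref{cramer} gives $\|X\|,\|Y\|\le2\kappa K\varepsilon\le u/2$. Also by \eqref{cramer}, $Z_k'=Z_kX+YZ_k+Y(Z_k+\Sigma_k)X$. Since $\varepsilon\le u/4$, it follows that
\[
\varepsilon'\le4\kappa K\varepsilon^2+4\kappa^2K^2(K+\varepsilon)\varepsilon^2\le(2+u/4)\,u\varepsilon .
\]
Each $\sigma_j^k$ moves by at most $\varepsilon$. So $K'\le(1+u/4)K$, and each $d_{jl}$ moves by at most $4K\varepsilon+2\varepsilon^2\le(u+u^2/8)/\kappa$. The new $d_{jl}$ are thus nonzero, and $\kappa'\le\kappa/(1-u-u^2/8)$. Altogether,
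\[
u'\le\frac{(2+u/4)(1+u/4)^3}{(1-u-u^2/8)^2}\,u^2\le2.65\,u^2,
\]
because the fraction increases with $u$ and equals $2.6495\ldots$ at $u=0.094$.

As $2.65\times0.094<\frac14$, this estimate holds at every step, and Lemma~\ref{lem-sum} applies with $t_i=u_i/2$ and $c=5.3$. It gives $u_i\le4^{1-2^i}u_0$ and the bounds on $E_i$ and $F_i$. Applied to $E_0^{-1}E_i$ and $F_iF_0^{-1}$, it puts their limits within $\frac23u_0<1$ of $I_n$, so $E_\infty$ and $F_\infty$ are invertible. Finally, the residuals and the increments of the diagonal matrices are bounded by $\varepsilon_i\le4^{-2^i}u_0$. Hence the diagonal matrices converge quadratically too, and the limit solves the system.
\end{proof}

\section{Conclusion}

Written in the residuals $FE-I_n$ and $F(ME-E\Sigma)$, the iteration for one matrix depends on $\Sigma$ only through the differences of its diagonal entries. This reduces the convergence theorem to two identities and one scalar recursion, with a test that is linear in the inverse of the gap. Multiple eigenvalues and rounding errors are outside the scope of this argument.

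\end{document}
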